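# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE ROBUST k-NEAREST NEIGHBOUR ESTIMATOR WITH FUNCTIONAL COVARIATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the central limit theorem of Attouch and Benchikh for the robust k-nearest neighbour (k-NN) regression estimator. The setting is theirs: independent and identically distributed data, a bounded smooth monotone score, regular small ball probabilities and a nondegenerate limit. The proof conditions on the k-NN radius, which turns the estimator into an ordinary M-estimator. The published statement needs corrections to its constants, and the remainder in its bias must in general be understood in probability. We show why, and prove the corrected statement whenever $k\to\infty$ and $k/n\to0$.

*AMS Subject Classification:* 62G05, 62G08, 62G20, 62G35.

*Keywords and phrases:* Asymptotic normality; functional data; nearest neighbours; M-estimation; order statistics.

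## 1. Introduction

The purpose of this paper is to derive, by elementary means, the limit law of the robust k-NN regression estimator when the covariate lies in a semi-metric space. The difficulty is that the bandwidth depends on the whole sample, so the terms of the estimating equation are dependent.

For vector covariates, asymptotic normality of k-NN regression goes back to Mack [9]. Boente and Fraiman [4] treated robust estimators with nearest neighbour weights, and Portier [11] proved a functional limit theorem for uniform weights by empirical process methods. For functional covariates and a non-random bandwidth, Ferraty et al. [6] found the asymptotic constants of kernel regression, while Azzedine et al. [3] and Attouch et al. [2] obtained the rate and the limit law of its robust version. Rates for functional k-NN regression are due to Burba et al. [5].

The result considered here is Theorem 1 of Attouch and Benchikh [1]. Their argument encloses the random bandwidth between two deterministic ones, as in [5], and linearizes the empirical score. It then takes a rate of almost complete convergence from [3] and four results from [2]: normality of the score, its bias, consistency of the estimator and convergence of the derivative.

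Our proof needs none of these. Given the k-NN radius, the $k-1$ observations inside the ball form an i.i.d. sample. Since the score is monotone, the estimator lies below a given point exactly when one sum over this sample has a given sign. A single use of the classical central limit theorem therefore gives existence, consistency and normality together. One deterministic inequality then identifies the bias.

Both main devices are old. Conditioning on the radius is used by Mack and Rosenblatt [10] and studied in general by Kaufmann and Reiss [8]; the passage from an M-estimator to the sign of its score is due to Huber [7]. The computation of the kernel constants follows [6]. Our contribution is to combine them into a complete proof under the hypotheses of [1], to control the bias at the random radius, and to correct the statement, which does not hold exactly as printed.

Section 2 fixes the notation. Section 3 states the hypotheses, the theorem and the corrections. Section 4 gives a confidence interval and the examples behind the corrections. The proof occupies four short steps in the appendix and does not depend on Section 4.

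## 2. Models and estimators

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Fix $x\in\mathcal F$ and put $D=d(x,X)$ and $D_i=d(x,X_i)$. For a Borel score $\psi$, the parameter $\theta_x$ is the solution in $t$, assumed to exist and be unique, of
$$\mathbb E[\psi(Y,t)\mid X=x]=0. \tag{1}$$

The k-NN radius $H$ is the $k$-th smallest of $D_1,\dots,D_n$. For a kernel $K$, the estimator $\widehat\theta_x$ is a zero of
$$S(t)=\sum_{i=1}^nK(D_i/H)\,\psi(Y_i,t). \tag{2}$$

We write $\mathbb E_r$ and $\operatorname{Var}_r$ for the mean and variance given $D<r$, and set
$$K_r=K(D/r),\qquad m_r(t)=\mathbb E_r[K_r\,\psi(Y,t)].$$
We shall see that $m_r$ has a unique zero $\theta(r)$ for all small $r$. For larger $r$ put $\theta(r)=\theta_x$.

## 3. Hypotheses and results

Write $\psi'=\partial\psi/\partial t$ and, for $\gamma=1,2$,
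$$\lambda_\gamma(u,t)=\mathbb E[\psi(Y,t)^\gamma\mid X=u],\qquad \Gamma_\gamma(u,t)=\mathbb E[\psi'(Y,t)^\gamma\mid X=u].$$

**(H1)** $\mathbb P(D<r)=g(x)\phi(r)$ with $g(x)>0$. The function $\phi$ is continuous on $[0,\infty)$, and is differentiable and strictly increasing on some interval $(0,r_0)$.

**(H2)** $\psi$ is bounded. It is continuously differentiable and strictly monotone in $t$, in the same direction for all $y$. The derivative $\psi'$ is bounded, and is continuous at $t=\theta_x$ uniformly in $y$.

**(H3)** Near $x$, $\lambda_\gamma(\cdot,t)$ is Hölder of order $b_\gamma>0$, uniformly in $t$.

**(H4)** Near $x$, $\Gamma_\gamma(\cdot,t)$ is Hölder of order $d_\gamma>0$, uniformly in $t$.

**(H5)** For each $s\in[0,1]$, $\phi(sr)/\phi(r)$ has a limit $\beta(s)$ as $r\to0$.

**(H6)** $k=k_n\to\infty$ and $k/n\to0$.

**(H7)** $K$ is nonnegative and vanishes outside $[0,1]$. On $[0,1]$ it is differentiable, with $K'$ between two negative constants.

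**(H8)** $\varphi_x(s)=\mathbb E[\psi(Y,\theta_x)\mid D=s]$ is differentiable at $0$.

Replacing $\phi$ by $g(x)\phi$, we take $g(x)=1$ without loss of generality. Thus $\phi$ is the distribution function of $D$. Put
$$h=\phi^{-1}(k/n),\qquad \alpha_j=K^j(1)-\int_0^1(K^j)'(s)\beta(s)\,ds\quad(j=1,2). \tag{3}$$

### Comments on the hypotheses

1. These are the hypotheses of [1], with two rate conditions relaxed. In (H6), $k\to\infty$ replaces $\log n/k\to0$. From (H5) we have removed the requirement
$$\frac{\log n}{n\,u_n^2\,\phi^2(u_n)}\to0. \tag{4}$$
In [1] it is imposed on every sequence $u_n\downarrow0$, which is impossible (take $u_n=1/n$), but it is used only at bandwidths near $h$.

2. The condition $\lambda_2(x,\theta_x)\Gamma_1(x,\theta_x)\ne0$ below is the condition $x\in\mathcal A$ of [1]. The condition $\alpha_1\neq0$ is implicit there, since the variance has $\alpha_1^2$ in its denominator.

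**Theorem 1.** *Suppose that (H1)–(H8) hold and $\alpha_1\lambda_2(x,\theta_x)\Gamma_1(x,\theta_x)\ne0$. Then, with probability tending to $1$, $S$ has exactly one zero $\widehat\theta_x$, and*
$$\frac{\sqrt k}{\sigma}\big(\widehat\theta_x-\theta_x-B_n(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad \sigma^2=\frac{\alpha_2\lambda_2(x,\theta_x)}{\alpha_1^2\,\Gamma_1(x,\theta_x)^2}. \tag{5}$$
*Here $B_n(x)=L_n+R_n$, where*
$$L_n=-\frac{nh}{k\,\alpha_1\Gamma_1(x,\theta_x)}\int_0^1K(t)\varphi_x(th)\phi'(th)\,dt \tag{6}$$
*and $R_n=o_{\mathbb P}(h)$ depends on the sample only through $H$. The convergence (5) also holds with $\theta(H)-\theta_x$ in place of $B_n(x)$.*

**Corollary 1.** *Under the assumptions of Theorem 1, if $kh^{2b_1}\to0$, then (5) holds with $B_n(x)$ replaced by $0$.*

**Corollary 2.** *Under the assumptions of Theorem 1, if $kh^2=O(1)$, or if $\phi'(r)/\phi(r)\to\infty$ as $r\to0$, then $R_n$ may be taken to be a non-random $o(h)$.*

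Corollary 1 corresponds to Corollary 1 of [1]. Corollary 2 is a supplement. Its second condition holds for each of the standard small ball functions $r^\tau$, $r^\tau\exp(-Cr^{-q})$ and $1/|\log r|$.

### Comments on the statement

Theorem 1 differs from the printed statement of [1] in four respects.

1. The variance in [1] has a factor $1/g(x)$. Replacing $(\phi,g)$ by $(c\phi,g/c)$ multiplies that variance by $c$ without changing the estimator, so a normalization must be fixed. The correct one is $g(x)=1$.

2. The constants $\alpha_j$ of [1] lack the term $K^j(1)$, which is present in [6]. They agree with (3) when $K(1)=0$.

3. The leading term of $B_n(x)$ in [1] equals $\sqrt k\,L_n/\sigma$ for a decreasing score, and its negative for an increasing one. It is the bias after standardization, as equation (10) of [1] confirms, and must not be standardized a second time.

4. The remainder written $o(h)$ in [1] has to be read in probability. Without a further condition, such as those of Corollary 2, there may be no non-random centring for which (5) holds.

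Section 4.2 gives examples for the last three points.

## 4. Applications

### 4.1. Conditional confidence interval

As in [1], the theorem leads to a plug-in interval. With $W_i=K(D_i/H)$, put
$$\widehat s^{\,2}=\frac{\sum_iW_i^2\,\psi(Y_i,\widehat\theta_x)^2}{\big(\sum_iW_i\,\psi'(Y_i,\widehat\theta_x)\big)^2}.$$
Divide each of the two sums by $k$. By (H2) and consistency, replacing $\widehat\theta_x$ by $\theta_x$ changes them by $o_{\mathbb P}(1)$. By Steps 1 and 2 of the appendix and Chebyshev's inequality given $H$, they then tend in probability to $\alpha_2\lambda_2(x,\theta_x)$ and $\alpha_1\Gamma_1(x,\theta_x)$. Hence $k\widehat s^{\,2}\to\sigma^2$ in probability.

Let $\Phi$ be the standard normal distribution function. Under the assumptions of Corollary 1, the interval $\widehat\theta_x\pm\Phi^{-1}(1-\zeta/2)\,\widehat s$ therefore has asymptotic level $1-\zeta$.

### 4.2. An explicit model

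Take $\mathcal F=[0,1]$ and $x=0$. Let $Y\in\{-1,1\}$ with $\mathbb E[Y\mid X=u]=u$, and let $\psi(y,t)=\operatorname{sgn}y-\arctan t$. Then
$$\theta_x=0,\qquad\lambda_2(0,0)=1,\qquad\Gamma_1(0,0)=-1,\qquad\varphi_x(s)=s.$$
Both examples below satisfy (H1)–(H8), as well as $\log n/k\to0$ and (4) for $u_n$ of the order of $h$.

**The constants.** Let $X$ be uniform and $k=\lfloor n^{4/5}\rfloor$. For $K(s)=1-s$, the leading bias term printed in [1] is $h\sqrt{3k}/6$, which tends to infinity. But $\arctan\widehat\theta_x$ is a weighted mean of the $Y_i$, so $|\widehat\theta_x|\le\tan1$. The printed centring is therefore impossible. For $K(s)=2-s$, the variance in (5) is $28/27$, whereas omitting $K^j(1)$ gives $16/3$.

**The remainder.** Let $K(s)=1-s$ and, for small $r$, let
$$\phi(r)=\int_0^r\big(1-\cos(1/s)\big)\,ds=r+O(r^2).$$
Then $\beta(s)=s$, and $\phi'$ vanishes at the points $r_j=1/(2\pi j)$. The function $\arctan\theta(r)=\mathbb E_r[(r-X)X]/\mathbb E_r[r-X]$ has derivative $\operatorname{Var}_r(X)/(r-\mathbb E_rX)^2>0$.

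First fix a large $j$ and take $k=\lceil n\phi(r_j)\rceil$. As $\phi(H)$ is a sample quantile of uniform variables, $\sqrt k(\phi(H)-\phi(r_j))$ has a centred nondegenerate normal limit. Since $\phi'(r_j)=0<\theta'(r_j)$, each of the events
$$\sqrt k\,\big(\theta(H)-\theta(r_j)\big)>j,\qquad \sqrt k\,\big(\theta(H)-\theta(r_j)\big)<-j$$
has probability tending to $1/2$.

Now let $j=j_n\to\infty$ so slowly that, for large $n$, $j_n\le\log n$ and both probabilities exceed $1/3$. Theorem 1 applies and shows that $\sqrt k(\widehat\theta_x-\theta(H))$ is tight. Hence $\sqrt k(\widehat\theta_x-c_n)$ is not tight for any sequence of constants $c_n$.

## 5. Conclusion and perspectives

Under the assumptions of Theorem 1, the estimator behaves like an M-estimator of $\theta(H)$ based on $k-1$ independent observations. To first order, the randomness of the radius affects only the centring. The conditioning argument relies on independence, so dependent data would need an additional idea.

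## 6. Appendix

Changing $\psi$ into $-\psi$ affects none of $\widehat\theta_x$, $\theta(r)$, $L_n$ and $\sigma$, so we assume that $\psi$ increases in $t$. Write
$$a=\alpha_1\Gamma_1(x,\theta_x),\qquad v=\alpha_2\lambda_2(x,\theta_x),$$
and let $C$ denote constants independent of $n$ and $r$.

We use Lindeberg's theorem in the following form. Suppose that the rows of a uniformly bounded triangular array are i.i.d., with lengths $l_n\to\infty$ and variances tending to $v>0$. Then the centred row sums divided by $\sqrt{l_nv}$ converge in law to $\mathcal N(0,1)$.

### Proof of Theorem 1

**Step 1. A ball of fixed radius.** For $0\le u\le1$ we have $K^j(u)=K^j(1)-\int_0^1(K^j)'(s)\mathbf 1_{\{u<s\}}\,ds$. Hence, by (H5) and dominated convergence,
$$\mathbb E_rK_r^j=K^j(1)-\int_0^1(K^j)'(s)\frac{\phi(sr)}{\phi(r)}\,ds\longrightarrow\alpha_j\qquad(r\to0). \tag{7}$$
In particular $\alpha_1>0$ and $\alpha_2\ge\alpha_1^2$, so $a,v>0$ and $\sigma=\sqrt v/a$.

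As $(r,t)\to(0,\theta_x)$,
$$m_r(t)\to0,\qquad m_r'(t)\to a,\qquad\operatorname{Var}_r\big(K_r\psi(Y,t)\big)\to v. \tag{8}$$
For $t=\theta_x$, condition on $X$ and use (7), (1) and the continuity at $x$ of $\lambda_1$, $\Gamma_1$ and $\lambda_2$. By (H2), passing from $\theta_x$ to $t$ changes $\psi$, $\psi'$ and $\psi^2$ by $o(1)$ uniformly in $y$. This proves (8).

Thus $m_r'\ge a/2$ on a fixed neighbourhood of $\theta_x$ for small $r$, while $m_r(\theta_x)\to0$. So, for small $r$, the strictly increasing function $m_r$ has a zero $\theta(r)$ within $2|m_r(\theta_x)|/a$ of $\theta_x$. The mean value theorem gives
$$\theta(r)-\theta_x=-\frac{m_r(\theta_x)}{a+o(1)}\qquad(r\to0). \tag{9}$$

**Step 2. The random radius.** The variables $\phi(D_i)$ are independent and uniform on $[0,1]$, so there are almost surely no ties. Their $k$-th order statistic $\phi(H)$ has mean $k/(n+1)$ and variance $k(n+1-k)/((n+1)^2(n+2))\le k/n^2$. Therefore
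$$U:=\frac{\phi(H)}{\phi(h)}=1+O_{\mathbb P}(k^{-1/2}),\qquad H\xrightarrow{\mathbb P}0. \tag{10}$$

*Given $H=r$, the $k-1$ pairs with $D_i<r$, listed by index, are i.i.d. with the law of $(X,Y)$ given $D<r$.* Indeed, fix the indices of these pairs, and the index and value of the pair at distance $r$. This imposes on each of the other $n-1$ independent pairs a separate constraint, $D_i<r$ or $D_i>r$. The inner pairs thus have the stated product law, whichever indices were fixed.

**Step 3. Existence and normality.** Fix $z\in\mathbb R$ and let $r=r_n\to0$ be any positive sequence. Put $t_n=\theta(r)+z\sigma/\sqrt k$, so that $t_n\to\theta_x$.

Given $H=r$, Step 2 shows that $S(t_n)$ is a sum of $k-1$ bounded i.i.d. variables, plus one bounded term from the $k$-th neighbour. By (8), their variance tends to $v$. Since $m_r(\theta(r))=0$, their mean is
$$m_r(t_n)=(a+o(1))\frac{z\sigma}{\sqrt k}=\frac{z\sqrt v+o(1)}{\sqrt k}.$$
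By Lindeberg's theorem the conditional law of $S(t_n)/\sqrt{kv}$ tends to $\mathcal N(z,1)$. Hence $\mathbb P(S(t_n)>0\mid H=r)\to\Phi(z)$.

Choose $\varepsilon_n\to0$ with $\mathbb P(H>\varepsilon_n)\to0$. Since $r_n$ was arbitrary, the last convergence is uniform in $0<r\le\varepsilon_n$. Integrating over $H$ gives
$$\mathbb P\Big(S\big(\theta(H)+z\sigma/\sqrt k\big)>0\Big)\to\Phi(z)\qquad\text{for every }z. \tag{11}$$

For $k\ge2$ the function $S$ is continuous and strictly increasing, because $K>0$ on $[0,1)$. Applying (11) at $z$ and $-z$, with $z$ arbitrarily large, shows that $S$ has a zero, necessarily unique, with probability tending to $1$. When it does, $S(t)>0$ is equivalent to $\widehat\theta_x<t$. So (11) says that
$$\frac{\sqrt k}{\sigma}\big(\widehat\theta_x-\theta(H)\big)\xrightarrow{\mathcal D}\mathcal N(0,1). \tag{12}$$

**Step 4. The bias.** Since $\varphi_x(D)=\mathbb E[\lambda_1(X,\theta_x)\mid D]$, (H3) and (1) give $|\varphi_x(D)|\le CD^{b_1}$ almost surely when $D$ is small. With (H1) and (H8) this forces $\varphi_x(0)=0$, whence also $|\varphi_x(D)|\le CD$. Thus $|\varphi_x(D)|\le CD^p$ for small $D$, where $p=\max(1,b_1)$. As $D$ has density $\phi'$ near $0$ and $\phi(h)=k/n$,
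$$m_h(\theta_x)=\mathbb E_h[K_h\varphi_x(D)]=-aL_n,\qquad L_n=O(h^p). \tag{13}$$

The difference $K_r-K_h$ has constant sign, since $K$ is nonincreasing on $[0,\infty)$. Splitting the expectation over $\{D\le h\}$ and $\{h<D\le r\}$, we get for small $r$
$$\begin{aligned}
\big|\phi(r)m_r(\theta_x)-\phi(h)m_h(\theta_x)\big|
&=\big|\mathbb E[(K_r-K_h)\varphi_x(D)]\big|\\
&\le Ch^p\,|\mathbb EK_r-\mathbb EK_h|+Cr^p\,|\phi(r)-\phi(h)|.
\end{aligned}$$
By (7), $\mathbb EK_r=(\alpha_1+o(1))\phi(r)$. Divide this deterministic inequality by $\phi(h)$ and evaluate it at $r=H$. By (10), the two terms on the right become $o_{\mathbb P}(h^p)$ and $o_{\mathbb P}(k^{-1/2})$. Hence $Um_H(\theta_x)=-aL_n+o_{\mathbb P}(h^p+k^{-1/2})$, and (9), (10) and (13) yield
$$\rho_n:=\theta(H)-\theta_x-L_n=o_{\mathbb P}(h^p+k^{-1/2}).$$

Set $R_n=\rho_nh^p/(h^p+k^{-1/2})$. This is a function of $H$, and it is $o_{\mathbb P}(h^p)$, hence $o_{\mathbb P}(h)$. Since $\rho_n-R_n=o_{\mathbb P}(k^{-1/2})$, (12) gives (5). ∎

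### Proof of Corollary 1

By Step 4, $\sqrt k\,B_n(x)=O_{\mathbb P}(\sqrt k\,h^{b_1})=o_{\mathbb P}(1)$. ∎

### Proof of Corollary 2

If $kh^2=O(1)$, then $\sqrt k\,R_n=o_{\mathbb P}(1)$, so $R_n$ may be replaced by $0$.

Suppose instead that $\phi'/\phi\to\infty$. The mean value theorem for $\log\phi$, with (10), gives $H-h=o_{\mathbb P}(k^{-1/2})$. By (9) and (13), $\theta(h)-\theta_x=L_n+o(h)=O(h)$.

For small $r$ put $w=\max(r,h)$. On $\{D\le w\}$ we have $|\mathbb E[\psi(Y,\theta(h))\mid D]|\le Cw$, by the bound on $\varphi_x$ and the boundedness of $\psi'$. On $\{D\le\min(r,h)\}$ we have $|K_r-K_h|\le C|r-h|/w$, by (H7). Since $m_h(\theta(h))=0$,
$$\phi(r)\,|m_r(\theta(h))|=\big|\mathbb E[(K_r-K_h)\psi(Y,\theta(h))]\big|\le C|r-h|\,\phi(h)+Cw\,|\phi(r)-\phi(h)|.$$
At $r=H$ this gives $m_H(\theta(h))=o_{\mathbb P}(k^{-1/2})$. The bound $m_r'\ge a/2$ from Step 1 then gives $\theta(H)-\theta(h)=o_{\mathbb P}(k^{-1/2})$. So (12) holds with the non-random centring $\theta(h)=\theta_x+L_n+o(h)$. ∎
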